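\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\hal}{\widehat{\bm{\alpha}}}
\newcommand{\sae}{\widehat{\bm{\alpha}}^{\mathrm{sae}}_0}
\newcommand{\occ}{\widehat{\bm{\alpha}}^{\mathrm{occ}}_0}
\newcommand{\de}{\bm{\delta}}
\newcommand{\bde}{\bar{\bm{\delta}}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
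\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\Nm}{\mathrm{N}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\supp}{\mathrm{supp}}

\title{\bf A Coordinatewise Proof of the Error Bounds for\\
Transfer Learning of Sparse Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{tian2026} estimates the index of a sparse single-index model by
correcting source estimates with a Lasso step, and bounds the errors of two
resulting estimators. We give a short proof of both theorems. The correction
clips each source coordinate to an interval that contains the true target
coordinate, as in the confidence thresholding of \citet{caipu2024}. It
therefore cannot increase the error of a coordinate, and it caps that error at
the length of the interval. Summing over coordinates gives the $\ell_1$ and
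$\ell_2$ bounds for the simple average estimator. Convexity of a ball and the
expansion of a square then give the bound for the optimal convex combination
estimator. No cone condition or bound on the error of the estimated contrast is
needed, and no constant is lost. We also show that the first theorem, as
originally printed, needs a normalization of one constant, which can always be
arranged.
\end{abstract}

\noindent{\it Keywords:} transfer learning, single-index model, soft
thresholding, confidence thresholding, Stein's lemma

\section{Introduction}

Many transfer learning methods first estimate a parameter on large source
samples and then use a small target sample to correct the bias. The correction
is often an $\ell_1$-penalized estimate of the contrast between the source and
target parameters.

For linear models, \citet{bastani2021} analyzes such a method with one source
and a sparse contrast. The proof uses the basic inequality of the Lasso, a case
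distinction on the size of the first-stage error, and a cone condition.
\citet{li2022} treat several sources and establish minimax optimality, and
\citet{tianfeng2023} cover generalized linear models.

For the single-index model (SIM), \citet{yang2017} estimate a sparse index from
a moment identity of Stein type. \citet{tian2026} builds on this identity a
method in which each source communicates only an estimated index. The main
results of that paper are its Theorem~1, on the simple average estimator (SAE),
and its Theorem~2, on the optimal convex combination estimator (OCCE). They are
reached through four propositions. These give three bounds for the source
estimators, five for the baseline estimator, two for the corrected sources, and
an oracle inequality for a nonrandom dictionary of radius less than one.

Another line of work combines two estimators by limiting how far one may move
from the other. It goes back to the limited translation rules of
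\citet{efron1972}; see \citet{duan2023} for their relation to soft thresholding,
and \citet{chen2021} for soft thresholding of an estimated bias. Recently,
\citet{lim2026} protect a transfer estimator by projecting it onto a convex set
built from the target sample.

Closest to our argument are \citet{caipu2024}, who study nonparametric
regression. Their confidence thresholding estimator clips a biased function
estimate to a confidence band. Their Lemma~1 bounds its $L_2$ error by
$\min\{e_2+\sqrt{4e_1e_2'},\,2e_1\}$, where $e_1$ is the half-width of the band,
$e_2'$ bounds the bias in $L_1$, and $e_2\le e_1$ bounds the remaining error
uniformly.

In this work, we observe that the Lasso correction of \citet{tian2026} is
exactly such a clipping, and we derive both theorems from this fact.
Lemma~\ref{lem:clip} below is a coordinatewise version of the lemma of Cai and
Pu, without the uniform bound on the source error; the idea behind it is theirs.
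The other ingredients are standard, and our contribution is the reduction to
them. The only external result we use is Bernstein's inequality. The proofs of
\citet{tian2026} are in a supplement that was not available to us, so our
comparisons refer to the chain of results in the main text.

\textbf{Notations.} We write $[k]_+=\{1,\dots,k\}$ and $[k]=\{0,\dots,k\}$. A
vector $\bv$ has coordinates $[\bv]_j$, support $\supp(\bv)$ and support size
$\|\bv\|_0$. Its normalization is $\Nm(\bv)=\bv/\|\bv\|_2$, with
$\Nm(\bm 0)=\bm 0$. The maps $\HT(t,\tau)=t\,\bm 1\{|t|>\tau\}$ and
$\ST(t,\tau)=\mathrm{sign}(t)\max(|t|-\tau,0)$ act on vectors coordinatewise.
For a random variable $U$, let
$\|U\|_{\psi_2}=\sup_{\ell\in\mathbb N_+}\ell^{-1/2}(\EE|U|^\ell)^{1/\ell}$.

\section{Preliminaries}

\subsection{The Model}

The target domain is labeled $0$ and the sources $1,\dots,K$. Domain $i$ supplies
$n_i$ independent copies of a pair $(\bx^{(i)},y^{(i)})\in\RR^d\times\RR$ with
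\begin{equation}\label{eq:model}
y^{(i)}=f_i(\al_i^\top\bx^{(i)})+\epsilon_i .
\end{equation}
The noise is centered and independent of $\bx^{(i)}$, the link $f_i$ is unknown
and differentiable, and $\al_i$ is a unit vector with $s_i$ nonzero entries. We
assume that $\mu_i=\EE f_i'(\al_i^\top\bx^{(i)})$ exists and is positive. The
contrasts and their sizes are
\[
\de_i=\al_i-\al_0,\quad h_i=\|\de_i\|_1,\qquad
\bde=\frac1K\sum_{i=1}^K\de_i,\quad h=\|\bde\|_1,\quad s_{\bde}=\|\bde\|_0 .
\]

\subsection{Stein's Score and Score Estimators}

Let $\bx^{(i)}$ have a differentiable density $p_i$ such that
$f_i(\al_i^\top\bx)p_i(\bx)\to0$ as $\|\bx\|_2\to\infty$. Its score is
$\bs_i=-\nabla p_i/p_i$. Given a score estimator $\widehat{\bs}_i$, let $\hM_i$
be the sample mean of $y^{(i)}\widehat{\bs}_i(\bx^{(i)})$, and put
\[
\eta_i=\|\hM_i-\mu_i\al_i\|_\infty .
\]
In probability statements we regard $\widehat{\bs}_i$ as a fixed function. If it
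is fitted on an independent sample, the assumptions and conclusions are
conditional on that sample. This convention plays no role in
Theorem~\ref{thm:sae}, which is deterministic.

\section{Methodology}

This section recalls the estimators of \citet{tian2026}. Their tuning parameters
are specified in Section~\ref{sec:ass}.

\subsection{Source and Baseline Estimators}

The source estimators and the baseline estimator are, respectively,
\[
\hal_i=\Nm\{\HT(\hM_i,\lambda_i)\}\quad(i\in[K]_+),\qquad
\hal_0=\Nm\{\ST(\hM_0,\lambda_0)\}.
\]
We denote their errors by $\be_i=\hal_i-\al_i$, $i\in[K]$.

\subsection{The Simple Average Estimator}

The SAE corrects the mean of the source estimators:
\[
\hal_s=\frac1K\sum_{i=1}^K\hal_i,\qquad
\bz_s=\hal_s-\ST(\hal_s-\hal_0,\gamma_{\bde}),\qquad
\sae=\Nm(\bz_s).
\]

\subsection{The Optimal Convex Combination Estimator}

Here the sources are corrected one at a time. For a probability vector
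$\bw\in\RR^K$, let
\[
\bz_i=\hal_i-\ST(\hal_i-\hal_0,\gamma_{\de_i}),\qquad
\hal_{0,\bw}=\Nm\Big\{\sum_{i=1}^K[\bw]_i\,\Nm(\bz_i)\Big\}.
\]
The OCCE, $\occ$, is a candidate $\hal_{0,\bw}$ nearest to $\hal_0$ in the
$\ell_2$ norm.

\section{Theoretical Analysis}

Section~\ref{sec:ass} fixes the assumptions. Sections~\ref{sec:thr}
and~\ref{sec:clip} give one lemma for each operation in the method:
normalization, thresholding and correction. The two theorems follow in
Sections~\ref{sec:sae} and~\ref{sec:occ}. Section~\ref{sec:const}, which they do
not depend on, examines the constants in the original statements. The proofs are
in the supplement at the end of this paper.

\subsection{Fundamental Definition and Assumptions}\label{sec:ass}

\begin{assumption}\label{ass:mu}
There are constants $c_{i,0}$ with $0<c_{i,0}<\mu_i$, $i\in[K]$.
\end{assumption}

A lower bound remains valid when it is decreased, so one may always take
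$c_{i,0}\le1$. This choice excludes no model.

\begin{assumption}\label{ass:tail}
There are constants $c_{i,1},c_{i,2}$ and a function $\phi$ decreasing to zero
such that, for $i\in[K]$ and $j\in[d]_+$,
\begin{gather*}
\|[\widehat{\bs}_i(\bx^{(i)})]_j\|_{\psi_2}\le c_{i,1},\qquad
\|f_i(\al_i^\top\bx^{(i)})\|_{\psi_2}\le c_{i,2},\qquad
\|\epsilon_i\|_{\psi_2}<\infty,\\
\EE\,[\widehat{\bs}_i(\bx^{(i)})-\bs_i(\bx^{(i)})]_j^2\le\phi(n_i)^2 .
\end{gather*}
\end{assumption}

We use the tuning of \citet{tian2026}. With the constants $c_{i,3}$ of
Lemma~\ref{lem:prob} below, set
\[
\tau_i=c_{i,3}\sqrt{\ln(2n_i^2)/n_i}+\sqrt2\,c_{i,2}\,\phi(n_i),\qquad i\in[K].
\]
For the target and for each source $i\in[K]_+$, let
\begin{align*}
\lambda_0&=2\tau_0, & D_0&=c_{0,0}-\tfrac32\sqrt{s_0}\lambda_0, &
\gamma_0&=3\sqrt{s_0}\lambda_0/D_0,\\
\lambda_i&=\tau_i, & D_i&=c_{i,0}-2\sqrt{s_i}\lambda_i, &
\gamma_i&=2(1+\sqrt{s_i})\lambda_i/D_i .
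\end{align*}
The correction thresholds are $\gamma_{\de_i}=2(\gamma_i+\gamma_0)$ and
$\gamma_{\bde}=K^{-1}\sum_{i=1}^K\gamma_{\de_i}$. Throughout,
Assumption~\ref{ass:mu} holds, and the samples are large enough that every $D_i$
is positive, as these definitions require. Thus $0<D_i<\mu_i$, and every
correction threshold is at least $2\gamma_0$. We work on the events
\[
\cG=\{\eta_i\le\lambda_i\text{ for all }i\in[K]\},\qquad
\cG'=\cG\cap\{\eta_0\le\lambda_0/2\}.
\]
The first is the event in Theorem~1 of \citet{tian2026}.

\begin{definition}[Informative Source]\label{def:inf}
Source $i$ is informative if $s_i\asymp s_0$ and $h_i=o(\sqrt{s_0}\lambda_0)$ as
$n_0\to\infty$.
\end{definition}

\citet{tian2026} assumes that all sources are informative, that they have
comparable sizes, and that $d=o(n_0^2)$. Theorems~\ref{thm:sae}
and~\ref{thm:occ} below need none of these conditions.

\subsection{Properties of the Normalized Thresholding Estimators}\label{sec:thr}

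The first inequality below is a form of the classical bound of
\citet{massera1958}.

\begin{lemma}[Normalization]\label{lem:norm}
Let $\al$ be a unit vector with $s$ nonzero entries, and let
$\|\bv-\al\|_2\le r$. Then
\[
\|\Nm(\bv)-\al\|_2\le2r,\qquad\text{and, if }r<1,\qquad
\|\Nm(\bv)-\al\|_1\le\frac{\|\bv-\al\|_1+\sqrt s\,r}{1-r}.
\]
\end{lemma}

The usual coordinatewise treatment of thresholding \citep[cf.][]{donoho1994}
covers the sources and the baseline together.

\begin{lemma}[Thresholding]\label{lem:thr}
On $\cG$, $\|\be_i\|_q\le4s_i^{1/q}\lambda_i/\mu_i$ for all $i\in[K]$ and
$q\in\{1,2\}$; in particular, $\|\be_0\|_\infty\le2\gamma_0$. On $\cG'$, we also
have $\|\be_0\|_2\le\gamma_0$.
\end{lemma}

\subsection{Properties of the Correction Step}\label{sec:clip}

\begin{lemma}[Clipping]\label{lem:clip}
Suppose that $\ba=\al_0+\de+\be$ and $\|\bb-\al_0\|_\infty\le\gamma$. Then
$\bz=\ba-\ST(\ba-\bb,\gamma)$ satisfies
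\begin{equation}\label{eq:key}
|[\bz-\al_0]_j|\le|[\be]_j|+\min\{|[\de]_j|,2\gamma\},\qquad j\in[d]_+ .
\end{equation}
Consequently,
\[
\|\bz-\al_0\|_2\le\|\be\|_2+\sqrt{2\gamma\|\de\|_1},\qquad
\|\bz-\al_0\|_1\le\|\be\|_1+\sqrt{2\gamma\|\de\|_0\|\de\|_1}.
\]
\end{lemma}

\subsection{Properties of the Simple Average Estimator}\label{sec:sae}

As in \citet{tian2026}, define
\[
\sigma_1=\frac1K\sum_{i=1}^K\frac{4s_i\lambda_i}{D_i}
+4\sqrt{2s_{\bde}h\gamma_{\bde}},\qquad
\sigma_2=\frac1K\sum_{i=1}^K\frac{4\sqrt{s_i}\lambda_i}{D_i}
+\sqrt{2h\gamma_{\bde}} .
\]

\begin{theorem}\label{thm:sae}
On $\cG$,
\begin{equation}\label{eq:sae}
\|\sae-\al_0\|_2\le2\sigma_2,\qquad\text{and, if }\sigma_2<1,\qquad
\|\sae-\al_0\|_1\le\frac{\sigma_1+\sqrt{s_0}\sigma_2}{1-\sigma_2}.
\end{equation}
In particular, if $\sigma_2<c_{0,0}\le1$, then on $\cG$,
\begin{equation}\label{eq:sae-orig}
\|\sae-\al_0\|_2\le\frac{2\sigma_2}{c_{0,0}-\sigma_2},\qquad
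\|\sae-\al_0\|_1\le\frac{\sigma_1+\sqrt{s_0}\sigma_2}{c_{0,0}-\sigma_2}.
\end{equation}
\end{theorem}

\begin{remark}
Inequalities~\eqref{eq:sae-orig} are the conclusion of Theorem~1 of
\citet{tian2026}, which is stated for sufficiently large samples. All we ask of
the sample sizes is that the denominators in that statement be positive. The
original $\sigma_1$ has $c_{i,0}-2\sqrt{s_i\lambda_i}$ in place of $D_i$,
apparently a misprint. The proof covers both readings, since it uses only that
this denominator lies in $(0,\mu_i]$.
\end{remark}

\subsection{Properties of the Optimal Convex Combination Estimator}\label{sec:occ}

The second theorem includes a probability bound, which comes from the following
lemma.

\begin{lemma}\label{lem:prob}
Under Assumption~\ref{ass:tail}, let
$c_{i,3}=Cc_{i,1}(c_{i,2}+\|\epsilon_i\|_{\psi_2})$, where $C$ is a sufficiently
large absolute constant. Then
$\PP(\cG)\ge\PP(\cG')\ge1-\sum_{i=0}^Kd/n_i^2$.
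\end{lemma}

For $i\in[K]_+$, let
$\sigma_{i,2}=4\sqrt{s_i}\lambda_i/D_i+\sqrt{2h_i\gamma_{\de_i}}$. Let
$\sigma_{\min}$ and $\sigma_{\max}$ be the smallest and largest of these numbers.

\begin{theorem}\label{thm:occ}
On $\cG'$, and hence with probability at least $1-\sum_{i=0}^Kd/n_i^2$ under
Assumption~\ref{ass:tail},
\begin{equation}\label{eq:occ}
\|\occ-\al_0\|_2^2\le
\min\big\{4\sigma_{\max}^2,\ 4\sigma_{\min}^2+8\gamma_0\sigma_{\max}\big\}.
\end{equation}
In particular, if $c_{i,0}\le1$ for $i\in[K]_+$, then on $\cG'$, for every
$c\in[0,1)$,
\begin{equation}\label{eq:occ-orig}
\|\occ-\al_0\|_2^2\le\min_{i\in[K]_+}\frac{4\sigma_{i,2}^2}{D_i^2}
+\frac{24\sqrt{s_0}\lambda_0}{(1-c)(2c_{0,0}-3\sqrt{s_0}\lambda_0)}
\max_{i\in[K]_+}\frac{2\sigma_{i,2}}{D_i}.
\end{equation}
\end{theorem}

\begin{remark}
Inequality~\eqref{eq:occ-orig} is the conclusion of Theorem~2 of
\citet{tian2026}. The constant $c$ is not specified there. It takes the place of
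the dictionary radius in Proposition~4 of that paper, which is assumed to be less
than one. We obtain the strongest case, $c=0$, with no condition on the radius.
\end{remark}

\subsection{The Role of the Constants $c_{i,0}$}\label{sec:const}

The original statements do not mention the normalization $c_{i,0}\le1$. The next
result treats arbitrary constants in the regime of the remarks that follow those
statements, where $n_0$ is large and the source samples are then taken large. It
also shows that the normalization cannot simply be dropped from
Theorem~\ref{thm:sae}.

\begin{proposition}\label{prop:const}
Fix $K$ and any constants satisfying Assumption~\ref{ass:mu}, and let all sources
be informative. Take $n_0$ sufficiently large and then, with the model held
fixed, take $n_1,\dots,n_K$ sufficiently large.
\begin{enumerate}
\item[(a)] Inequality~\eqref{eq:occ-orig} holds on $\cG'$.
\item[(b)] If $h>0$ and $\sigma_2<c_{0,0}$, then \eqref{eq:sae-orig} holds on
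$\cG$.
\item[(c)] There is a model satisfying Assumptions~\ref{ass:mu}
and~\ref{ass:tail}, with $h=0$ and $c_{0,0}=50$, in which the $\ell_2$ bound
in~\eqref{eq:sae-orig} fails on a subset of $\cG$ of positive probability for all
large sample sizes.
\end{enumerate}
\end{proposition}

\section{Discussions}

\subsection{On the Source of the Simplification}

An analysis of the correction as a Lasso estimator of $\bde$ asks the penalty to
dominate the noise in $\hal_s-\hal_0$ in every coordinate. This calls for
$\ell_\infty$ bounds on the sources as well as on the baseline. One then bounds
the error of the estimated contrast and adds the source error back. The clipping
argument works on $\bz_s-\al_0$ directly. It asks only that the intervals around
the baseline cover $\al_0$, and both norms come from the single
inequality~\eqref{eq:key}. The argument for the OCCE is also deterministic, so it
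does not matter that the dictionary depends on the baseline.

\subsection{On Tuning and Rates}

Inequality~\eqref{eq:key} applies on $\cG$ to every correction threshold of size
at least $4\sqrt{s_0}\lambda_0/\mu_0$, so the terms $\gamma_1,\dots,\gamma_K$ in
the tuning are unnecessary. Bounding the minimum in~\eqref{eq:key} by its first
entry and applying Lemmas~\ref{lem:norm} and~\ref{lem:thr} gives, for any such
threshold,
\[
\|\sae-\al_0\|_2\le\frac8K\sum_{i=1}^K\frac{\sqrt{s_i}\lambda_i}{\mu_i}
+2\|\bde\|_2 .
\]
For informative sources with $h>0$, the last term is at most $2h$, which is of
smaller order than the term $\sqrt{2h\gamma_{\bde}}$ in $\sigma_2$. All of this
relies on the correction having an identity design. The argument does not apply
as it stands to a Lasso correction with a general design matrix.

\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
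\renewcommand{\thesection}{\Roman{section}}

\section{Proofs of the Main Results}

\subsection{The Simple Average Estimator}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We have $\|\Nm(\bv)-\bv\|_2\le|1-\|\bv\|_2|\le r$, which gives the first bound.
For the second, take $\ell_1$ norms in
$\Nm(\bv)-\al=\{\bv-\al+(1-\|\bv\|_2)\al\}/\|\bv\|_2$, and use
$\|\al\|_1\le\sqrt s$ and $\|\bv\|_2\ge1-r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
Let $\bv$ be the thresholded version of $\hM_i$. Both thresholding rules send
$[-\lambda_i,\lambda_i]$ to zero and move every number by at most $\lambda_i$.
Since $\eta_i\le\lambda_i$, the vector $\bv-\mu_i\al_i$ vanishes outside
$\supp(\al_i)$, and its entries are at most $\lambda_i+\eta_i$ in absolute value.
Lemma~\ref{lem:norm}, applied to $\bv/\mu_i$, gives
\[
\|\be_i\|_2\le2\sqrt{s_i}(\lambda_i+\eta_i)/\mu_i .
\]
As $\be_i$ also vanishes outside $\supp(\al_i)$, we have
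$\|\be_i\|_1\le\sqrt{s_i}\|\be_i\|_2$. Now insert $\eta_i\le\lambda_i$, or
$\eta_0\le\lambda_0/2$ on $\cG'$, and note that
$3\sqrt{s_0}\lambda_0/\mu_0\le\gamma_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
For real $a$ and $b$, the number $a-\ST(a-b,\gamma)$ is the point of
$[b-\gamma,b+\gamma]$ nearest to $a$. Its distance to any point $t$ of this
interval is therefore at most $\min\{|a-t|,2\gamma\}$. Taking $a=[\ba]_j$,
$b=[\bb]_j$ and $t=[\al_0]_j$ gives
\[
|[\bz-\al_0]_j|\le\min\{|[\be+\de]_j|,2\gamma\}
\le|[\be]_j|+\min\{|[\de]_j|,2\gamma\}.
\]
The last minimum is at most $\sqrt{2\gamma|[\de]_j|}$. The vector of these square
roots has $\ell_2$ norm $\sqrt{2\gamma\|\de\|_1}$ and at most $\|\de\|_0$ nonzero
entries. The triangle and Cauchy--Schwarz inequalities give the two norm bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sae}]
We have $\hal_s=\al_0+\bde+K^{-1}\sum_{i=1}^K\be_i$, and
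$\|\hal_0-\al_0\|_\infty\le2\gamma_0\le\gamma_{\bde}$ by Lemma~\ref{lem:thr}.
Lemma~\ref{lem:clip} and the bounds on $\|\be_i\|_q$ in Lemma~\ref{lem:thr} thus
give $\|\bz_s-\al_0\|_q\le\sigma_q$ for $q=1,2$. Lemma~\ref{lem:norm} turns this
into~\eqref{eq:sae}. Finally, \eqref{eq:sae-orig} follows from
$0<c_{0,0}-\sigma_2\le1-\sigma_2\le1$.
\end{proof}

\subsection{The Optimal Convex Combination Estimator}

We use Bernstein's inequality in the following form
\citep[Lemma~2.7.7 and Corollary~2.8.3, after centering]{vershynin2018}. There
is an absolute constant $C$ such that, for $n$ independent copies $(U_m,V_m)$ of
any pair $(U,V)$ of sub-Gaussian variables and $0<t\le2n$,
\begin{equation}\label{eq:bern}
\PP\Big(\Big|\frac1n\sum_{m=1}^nU_mV_m-\EE(UV)\Big|
>C\|U\|_{\psi_2}\|V\|_{\psi_2}\sqrt{t/n}\Big)\le2e^{-t}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
Fix $i$ and $j$, and put $F=f_i(\al_i^\top\bx^{(i)})$, $S=[\bs_i(\bx^{(i)})]_j$
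and $V=[\widehat{\bs}_i(\bx^{(i)})]_j$. All three are square integrable by
Assumption~\ref{ass:tail}. Integrate by parts in the $j$th coordinate. The
boundary term vanishes, and we get Stein's identity
\[
\EE(FS)=-\int f_i(\al_i^\top\bx)\,\partial_jp_i(\bx)\,d\bx=\mu_i[\al_i]_j .
\]
Since $\EE(\epsilon_iV)=0$ and $\EE F^2\le2c_{i,2}^2$, the Cauchy--Schwarz
inequality gives
\[
|\EE[\hM_i]_j-\mu_i[\al_i]_j|=|\EE\{F(V-S)\}|\le\sqrt2\,c_{i,2}\phi(n_i).
\]
Apply~\eqref{eq:bern} with $U=y^{(i)}$ and $t=\ln(2n_i^2)\le2n_i$. It shows that
$|[\hM_i-\mu_i\al_i]_j|>\tau_i$ has probability at most $n_i^{-2}$. Since
$\cG'=\{\eta_i\le\tau_i\text{ for all }i\in[K]\}$, a union bound finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:occ}]
Lemmas~\ref{lem:thr} and~\ref{lem:clip}, applied to $\hal_i=\al_0+\de_i+\be_i$,
give $\|\bz_i-\al_0\|_2\le\sigma_{i,2}$. Every convex combination of the $\bz_i$
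therefore lies within $\sigma_{\max}$ of $\al_0$. The vector
$\sum_i[\bw]_i\Nm(\bz_i)$ is a positive multiple of such a combination, so by
Lemma~\ref{lem:norm},
\begin{equation}\label{eq:all}
\|\hal_{0,\bw}-\al_0\|_2\le2\sigma_{\max}\qquad\text{for every }\bw .
\end{equation}
This proves the first bound in~\eqref{eq:occ}.

For the second, we make the usual least squares comparison. Let $\bu=\occ$ and
$\bv=\Nm(\bz_k)$, where $\sigma_{k,2}=\sigma_{\min}$. Both are candidates, so
$\|\bu-\bv\|_2\le4\sigma_{\max}$ by~\eqref{eq:all}, and
$\|\bu-\hal_0\|_2^2\le\|\bv-\hal_0\|_2^2$. Substituting $\hal_0=\al_0+\be_0$ and
expanding gives
\[
\|\bu-\al_0\|_2^2\le\|\bv-\al_0\|_2^2+2\be_0^\top(\bu-\bv)
\le4\sigma_{\min}^2+8\gamma_0\sigma_{\max},
\]
by Lemmas~\ref{lem:norm} and~\ref{lem:thr}. In~\eqref{eq:occ-orig}, the
coefficient of the maximum equals $4\gamma_0/(1-c)$, so that bound follows when
$D_i\le1$ for $i\in[K]_+$. Lemma~\ref{lem:prob} supplies the probability.
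\end{proof}

\section{Proof of Proposition~\ref{prop:const}}

We have $\gamma_0\ge3\sqrt{s_0}\lambda_0/c_{0,0}$, and $D_0>0$ gives
$\sqrt{s_0}\lambda_0<c_{0,0}$. By Definition~\ref{def:inf}, each $h_i$, and hence
$h$, is both $o(\gamma_0)$ and $o(1)$. For a fixed model, $\lambda_i$ and
$\gamma_i$ tend to zero as $n_i\to\infty$.

(a) Take $n_0$ so large that $c_{i,0}^2h_i<\gamma_0$ for all sources. As
$n_i\to\infty$, $\sigma_{i,2}\to2\sqrt{h_i\gamma_0}$, so eventually
$\sigma_{i,2}\le2\gamma_0/c_{i,0}\le2\gamma_0/D_i$. Then
$4\sigma_{\max}^2\le4\gamma_0\max_i(2\sigma_{i,2}/D_i)$, and \eqref{eq:occ}
implies~\eqref{eq:occ-orig}.

(b) Take $n_0$ so large that $h\le1/4$ and $16c_{0,0}^2h\le\gamma_0$. Then take
the source samples so large that $4s_i\lambda_i/\mu_i\le h$ for $i\in[K]_+$.
Summing~\eqref{eq:key} gives $\|\bz_s-\al_0\|_2\le\|\bz_s-\al_0\|_1\le2h$. By
Lemma~\ref{lem:norm}, the $\ell_2$ and $\ell_1$ errors of the SAE are at most
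$4h$ and $8\sqrt{s_0}h$. These bounds imply~\eqref{eq:sae-orig}, because
$\sigma_2\ge2\sqrt{h\gamma_0}\ge8c_{0,0}h$.

(c) Let $K=1$ and $d=2$, with independent standard Gaussian covariates and
noises, exact scores $\widehat{\bs}_i(\bx)=\bx$, and $\phi(n)=1/n$. Take
\[
\al_0=\al_1=(1,1)^\top/\sqrt2,\quad f_0(t)=100t,\quad f_1(t)=t,\quad
c_{0,0}=50,\quad c_{1,0}=1/2 .
\]
Consider the values $\hM_0=100\al_0$ and
$\hM_1=\al_0+(\lambda_1/2)(1,-1)^\top$, at which the inequalities defining $\cG$
are strict. For large samples they give $\hal_0=\al_0$ and $\hal_1=\Nm(\hM_1)$.
These two unit vectors make the angle $\arctan(\lambda_1/\sqrt2)$, which is less
than $\gamma_{\bde}$. The correction therefore vanishes, and
\[
\|\sae-\al_0\|_2=\Big\{\frac1{\sqrt2}+o(1)\Big\}\lambda_1,
\qquad\text{whereas}\qquad
\frac{2\sigma_2}{c_{0,0}-\sigma_2}=\Big\{\frac{16\sqrt2}{50}+o(1)\Big\}\lambda_1 .
\]
Since $16\sqrt2/50<1/\sqrt2$, the bound fails at these values and, by continuity,
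in a neighborhood of them. Given the covariates, $(\hM_0,\hM_1)$ is almost surely
a nondegenerate Gaussian vector, so this neighborhood has positive probability.
\qed

\begin{thebibliography}{99}

\bibitem[Bastani(2021)]{bastani2021}
Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension.
{\em Management Science}, 67(5):2964--2984.

\bibitem[Cai and Pu(2024)]{caipu2024}
Cai, T.~T. and Pu, H. (2024). Transfer learning for nonparametric regression:
Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

\bibitem[Chen et~al.(2021)]{chen2021}
Chen, S., Zhang, B., and Ye, T. (2021). Minimax rates and adaptivity in combining
experimental and observational data. arXiv:2109.10522.

\bibitem[Donoho and Johnstone(1994)]{donoho1994}
Donoho, D.~L. and Johnstone, I.~M. (1994). Ideal spatial adaptation by wavelet
shrinkage. {\em Biometrika}, 81(3):425--455.

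\bibitem[Duan and Wang(2023)]{duan2023}
Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning.
{\em The Annals of Statistics}, 51(5). arXiv:2202.05250.

\bibitem[Efron and Morris(1972)]{efron1972}
Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes
estimators, Part II: The empirical Bayes case. {\em Journal of the American
Statistical Association}, 67:130--139.

\bibitem[Li et~al.(2022)]{li2022}
Li, S., Cai, T.~T., and Li, H. (2022). Transfer learning for high-dimensional
linear regression: Prediction, estimation and minimax optimality. {\em Journal of
the Royal Statistical Society, Series B}, 84(1):149--173.

\bibitem[Lim and Kolar(2026)]{lim2026}
Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional
multi-output regression. arXiv:2609.30879.

\bibitem[Massera and Sch\"affer(1958)]{massera1958}
Massera, J.~L. and Sch\"affer, J.~J. (1958). Linear differential equations and
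functional analysis, I. {\em Annals of Mathematics}, 67:517--573.

\bibitem[Tian(2026)]{tian2026}
Tian, Y. (2026). Multi-source transfer learning of sparse single-index models.
arXiv:2606.29658.

\bibitem[Tian and Feng(2023)]{tianfeng2023}
Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional
generalized linear models. {\em Journal of the American Statistical Association},
118(544):2684--2697.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University
Press.

\bibitem[Yang et~al.(2017)]{yang2017}
Yang, Z., Balasubramanian, K., and Liu, H. (2017). On Stein's identity and
near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

\end{thebibliography}

\end{document}
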